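# PCA of Probability Measures: An Elementary Proof of the Excess Risk Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis applies to probability measures once they are mapped into a Hilbert space. Gachon, Bigot and Cazelles bounded its excess risk when each of $n$ measures is known through $m$ points. Their proof uses the Koltchinskii–Lounici inequality, which was obtained from generic chaining and the majorizing measure theorem. We give a short, self-contained proof. Each eigendirection is kept at random, with probability proportional to its eigenvalue. One application of Cauchy–Schwarz then leaves a finite-dimensional isotropic problem, for which a single net suffices. The resulting bound has explicit constants, and its term in $m$ no longer grows with the number of components.

## 1. Introduction

This paper concerns principal component analysis (PCA) for data sets whose elements are probability measures on $\mathbb R^d$. A random measure $\mu$ is sent to a Hilbert space $\mathcal H$ by an embedding $\Phi$. Independent copies $\mu_1,\dots,\mu_n$ of $\mu$ are drawn, but one only sees the empirical measure $\hat\mu_i$ of $m$ independent points from each $\mu_i$. The population and empirical covariance operators are

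$$
\Sigma=\mathbb E[\Phi(\mu)\otimes\Phi(\mu)],\qquad
\hat\Sigma=\frac1n\sum_{i=1}^n\Phi(\hat\mu_i)\otimes\Phi(\hat\mu_i).
$$

An orthogonal projector $P$ has reconstruction errors

$$
\mathcal R(P)=\mathbb E\|\Phi(\mu)-P\Phi(\mu)\|^2,\qquad
\hat{\mathcal R}(P)=\frac1n\sum_{i=1}^n\|\Phi(\hat\mu_i)-P\Phi(\hat\mu_i)\|^2 .
$$

Let $P_{\le q}$ and $\hat P_{\le q}$ minimize them among projectors of rank $q$, the second being chosen measurably. The *excess risk* is

$$
\mathcal E_q^{\mathrm{PCA}}=\mathbb E\big[\mathcal R(\hat P_{\le q})-\mathcal R(P_{\le q})\big].
$$

Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\Sigma$ and $t_j=\sum_{k\ge j}\lambda_k$ for their tail sums. The main theorem of Gachon, Bigot and Cazelles (2026, Theorem 3.8) states that

$$
\mathcal E_q^{\mathrm{PCA}}\lesssim\sum_{j=1}^q\max\Big\{\sqrt{\frac{\lambda_jt_j}{n}},\frac{t_j}{n}\Big\}+4R^{1/4}\sqrt q\;r_m(\Phi)
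\tag{1}
$$

when $\Phi(\mu)$ is subgaussian. Here $R$ bounds the fourth moments of the embeddings, and $r_m(\Phi)$ is the root mean square error of $\Phi(\hat\mu_i)$.

The difficulty lies in the first term. The classical net argument costs a factor depending on the dimension of $\mathcal H$, which may be infinite, whereas (1) involves only the effective ranks $t_j/\lambda_j$. Our aim is to show that the net argument is nevertheless enough, provided it is run on a random subspace of expected dimension at most $2t_j/\lambda_j$.

### 1.1. Contributions

(i) We prove (1) under its original hypotheses, for all $n,m,q$ and in any separable Hilbert space (Theorem 3.3). Besides the spectral theorem, the proof uses the Jensen and Cauchy–Schwarz inequalities, a comparison of volumes and the multinomial formula. No concentration inequality is quoted.

(ii) The same proof gives an explicit constant in the first term of (1) and improves the second to $2R^{1/4}r_m(\Phi)$.

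(iii) As a complement, we recover the two covariance estimates of the same paper (Proposition 3.5). For the lower bound, a coin replaces their Gaussian models.

### 1.2. Related works

Gachon et al. (2026) follow Reiß and Wahl (2020, Proposition 2.5). Variational principles for eigenvalues reduce the excess risk to $q$ operator norms. Each is bounded by Theorem 4 of Koltchinskii and Lounici (2017), whose proof combines chaining for quadratic processes with Talagrand's majorizing measure theorem. We keep the Reiß–Wahl reduction and derive it from an adapted basis, a device familiar from the minimax principle of Wielandt (1955). The simplification is mainly in the treatment of the operator norms.

Several other approaches to these norms exist. Liaw et al. (2017) also rely on majorizing measures, and van Handel (2017) treats Gaussian vectors. Zhivotovskiy (2024) uses entropy duality with truncated Gaussian distributions, and assumes that $n$ is at least four times the effective rank. The shortest direct proof known to us that covers all $n$ is that of Bahmani (2025, Theorem 3), in finite dimension. It tests the error against a Gaussian vector and combines Latała's moment inequality, a moment bound for Gaussian norms and an anti-concentration estimate for Gaussian quadratic forms. Our proof needs none of these tools.

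The closest earlier idea comes from matrix sketching. Cohen, Nelson and Woodruff (2016, Theorem 1) show that moment bounds on subspaces of dimension $2k$ imply bounds for matrices of stable rank $k$. The principle of passing from dimension to effective rank is theirs, and their argument could be adapted to our setting. It cuts the sorted spectrum into blocks, compares consecutive blocks, and estimates the Frobenius norm of the array of block norms.

Lemma A.2 makes this passage in a single inequality, by replacing a vector with an unbiased sparse estimate of itself. The estimate is that of Horvitz and Thompson (1952), used in the spirit of Maurey's empirical method (Pisier, 1981). We know of no earlier use of it for this purpose. The remaining finite-dimensional bound, Lemma A.3, is textbook material (Vershynin, 2018, Theorem 4.6.1), and we include its proof.

### 1.3. Notation

The space $\mathcal H$ is real and separable, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We set $(f\otimes g)h=\langle f,h\rangle g$. The operator norm, Hilbert–Schmidt norm and trace are $\|\cdot\|_{\mathrm{op}}$, $\|\cdot\|_{\mathrm{HS}}$ and $\operatorname{tr}$. The symbol $\lesssim$ hides a constant independent of $n,m,q$.

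## 2. Background

The embedding $\Phi$ is any measurable map from probability measures to $\mathcal H$. We abbreviate

$$
\phi=\Phi(\mu),\qquad\phi_i=\Phi(\mu_i),\qquad\hat\phi_i=\Phi(\hat\mu_i),\qquad
r_m(\Phi)=\big(\mathbb E\|\hat\phi_i-\phi_i\|^2\big)^{1/2}.
$$

Gachon et al. take $\phi$ centered, but this will play no role. The error caused by drawing only $n$ measures is

$$
\Delta=\Sigma^n-\Sigma,\qquad\text{where}\quad\Sigma^n=\frac1n\sum_{i=1}^n\phi_i\otimes\phi_i .
$$

### 2.1. Spectral decomposition

If $\mathbb E\|\phi\|^2<\infty$, then $\Sigma$ is positive semidefinite with finite trace. We list its positive eigenvalues $\lambda_k$ in nonincreasing order, with orthonormal eigenvectors $e_k$, and put $\lambda_k=0$ beyond its rank. Define

$$
\Lambda_j=\{k\ge j:\lambda_k>0\},\qquad
\mathcal H_j=\overline{\operatorname{span}}\{e_k:k\in\Lambda_j\},\qquad
|x|_\Sigma^2=\langle\Sigma x,x\rangle=\mathbb E\langle\phi,x\rangle^2 .
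$$

Since $\mathbb E\|\phi\|^2=\operatorname{tr}\Sigma=\sum_k\mathbb E\langle\phi,e_k\rangle^2$, we have $\phi\in\mathcal H_1$ almost surely. Hence $\Delta=\Pi\Delta\Pi$ almost surely, where $\Pi$ is the orthogonal projector onto $\mathcal H_1$.

### 2.2. Embeddings

Particular embeddings matter only for the lower bound in Proposition 3.5. The *kernel mean embedding* (KME) with kernel $\kappa$ sends $\nu$ to $\int\kappa(x,\cdot)\,d\nu(x)$. The *linearized optimal transport* (LOT) embedding sends $\nu$ to $T_\nu-\mathrm{Id}\in L^2(\rho)$, where $T_\nu$ is the optimal map to $\nu$ from an absolutely continuous reference measure $\rho$ with finite second moment. The *sliced Wasserstein* (SW) embedding takes values in $L^2([0,1]\times\mathbb S^{d-1})$. Its value at $(\tau,\theta)$ is the $\tau$-quantile of $\langle\theta,X\rangle$ for $X\sim\nu$.

## 3. Theoretical results

### 3.1. PCA excess risk

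The following two conditions are those of Gachon et al. (2026).

**Assumption 3.1.** For some $R>0$ and every $m$, both $\mathbb E\|\phi\|^4$ and $\mathbb E\|\hat\phi_i\|^4$ are at most $R$.

**Definition 3.2.** The vector $\phi$ is *subgaussian with constant $K$* if $\mathbb E\|\phi\|^2<\infty$ and

$$
\big(\mathbb E|\langle\phi,x\rangle|^k\big)^{1/k}\le K\sqrt k\,|x|_\Sigma\qquad\text{for all }x\in\mathcal H,\ k\ge1 .
$$

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and that $\phi$ is subgaussian with constant $K$. For all integers $n,m\ge1$ and $1\le q\le\dim\mathcal H$,*

$$
\mathcal E_q^{\mathrm{PCA}}\le120K^2\sum_{j=1}^q\max\Big\{\sqrt{\frac{\lambda_jt_j}{n}},\frac{t_j}{n}\Big\}+2R^{1/4}\,r_m(\Phi).
$$

This contains (1), whose implicit constant also depends on $K$.

*Sketch of proof.* The complete proof is in Appendix A. Lemma A.1 reduces the problem to bounding $\langle\Delta v,v\rangle$ on the unit ball of each $\mathcal H_j$, $j\le q$. Keep coordinate $k$ of $v$ with probability $p_k=\lambda_k/\lambda_j$, and divide it by $p_k$. The resulting vector has mean $v$, and its squared $\Sigma$-norm has mean at most $\lambda_j$. The set of retained coordinates has expected size $t_j/\lambda_j$ and *does not depend on $v$*. Two independent copies of this vector therefore bound the supremum over $v$ by a relative covariance error on a small random subspace (Lemma A.2). A net controls that error (Lemma A.3). ∎

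**Remark 3.4.** For $j=1$, inequality (2) below reads

$$
\mathbb E\|\Sigma^n-\Sigma\|_{\mathrm{op}}\le120K^2\max\big\{\sqrt{\lambda_1t_1/n},\ t_1/n\big\}.
$$

The Hilbert space case of the Koltchinskii–Lounici upper bound, which the original proof quotes, is thus proved along the way.

### 3.2. The empirical covariance operator

Let $\mathcal D(R)$ consist of the random measures on $\mathbb R^d$ with $\mathbb E\|\Phi(\mu)\|^4\le R$, and write $\Sigma_\mu$ for the covariance operator of $\Phi(\mu)$. The next statement is proved in Appendix B and is not needed for Theorem 3.3.

**Proposition 3.5.** *(i) Under Assumption 3.1,*

$$
\mathbb E\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}\le R^{1/2}n^{-1/2}+2R^{1/4}r_m(\Phi).
$$

*(ii) Let $\Phi$ be the KME with linear kernel, the LOT embedding or the SW embedding. For all $R>0$ and $n,m\ge1$, every estimator $\tilde\Sigma$ computed from the $nm$ sampled points satisfies*

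$$
\sup_{\mu\in\mathcal D(R)}\mathbb E\|\tilde\Sigma-\Sigma_\mu\|_{\mathrm{HS}}\ge\tfrac18R^{1/2}n^{-1/2}.
$$

Part (i) is Theorem 3.3 of Gachon et al., with essentially their argument. Part (ii) covers the three cases treated in the proof of their Theorem 3.4, with no lower bound on $R$ and a constant free of $d$.

### 3.3. Implications of the main theorem

**Corollary 3.6.** *In Theorem 3.3, suppose that $\lambda_j\le Cj^{-\beta}$ for all $j$, with $\beta>3/2$. Then $\mathcal E_q^{\mathrm{PCA}}\lesssim n^{-1/2}+r_m(\Phi)$, uniformly in $q\le n$.*

Indeed, $t_j=O(j^{1-\beta})$, so for $j\le n$ the $j$-th maximum is $O(j^{1/2-\beta}n^{-1/2})$, which is summable in $j$. If $r_m(\Phi)\lesssim m^{-\alpha}$, then $m\ge n^{1/(2\alpha)}$ points per measure give the rate $n^{-1/2}$ for every $q\le n$.

## 4. Conclusion

The effective ranks in the excess risk bound are the expected sizes of random sets of eigendirections. With this interpretation, the theorem of Gachon, Bigot and Cazelles follows from the classical net argument. The error from sampling within each measure is controlled independently of the number of components.

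## A. Proof of Theorem 3.3

Set

$$
D_j=\sup\{|\langle\Delta v,v\rangle|:v\in\mathcal H_j,\ \|v\|\le1\}.
$$

For a finite set $S\subset\Lambda_1$, let $\omega(S)$ be the least nonnegative number such that

$$
|\langle\Delta x,y\rangle|\le\omega(S)\,|x|_\Sigma\,|y|_\Sigma\qquad\text{for all }x,y\in\operatorname{span}\{e_k:k\in S\}.
$$

We use three lemmas, all under the hypotheses of the theorem.

**Lemma A.1 (Reduction).**

$$
\mathcal E_q^{\mathrm{PCA}}\le\sum_{j=1}^q\mathbb ED_j+2R^{1/4}r_m(\Phi).
$$

**Lemma A.2 (Random coordinates).** *Suppose $\lambda_j>0$. Form a random set $I$ by keeping each $k\in\Lambda_j$ independently with probability $p_k=\lambda_k/\lambda_j$, and let $J$ be an independent copy of $I$. Both sets are almost surely finite. For every realization of the data,*

$$
D_j^2\le\lambda_j^2\;\mathbb E'\,\omega(I\cup J)^2,
$$

*where $\mathbb E'$ integrates over $I$ and $J$ only.*

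**Lemma A.3 (Finite dimension).** *For every fixed set $S\subset\Lambda_1$ with $s<\infty$ elements,*

$$
\mathbb E\,\omega(S)^2\le2400K^4\Big(\frac sn+\frac{s(s-1)}{n^2}\Big).
$$

To deduce the theorem, note first that $D_j=0$ when $\lambda_j=0$. Otherwise, the cardinality $s$ of $I\cup J$ is a sum of independent indicators, so

$$
\mathbb E's\le2t_j/\lambda_j,\qquad\mathbb E'[s(s-1)]\le(\mathbb E's)^2.
$$

Lemma A.2, Tonelli's theorem and Lemma A.3 give

$$
(\mathbb ED_j)^2\le\mathbb ED_j^2\le2400K^4\Big(\frac{2\lambda_jt_j}{n}+\frac{4t_j^2}{n^2}\Big)
\le(120K^2)^2\max\Big\{\frac{\lambda_jt_j}{n},\frac{t_j^2}{n^2}\Big\}.
\tag{2}
$$

Inserting (2) in Lemma A.1 proves Theorem 3.3. ∎

### A.1. Proof of Lemma A.1

We have $\mathcal R(P)=\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma P)$, and likewise for $\hat{\mathcal R}$ and $\hat\Sigma$. Put $B=\hat P_{\le q}-P_{\le q}$. Minimality of $\hat P_{\le q}$ gives $\operatorname{tr}(\hat\Sigma B)\ge0$, whence

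$$
\mathcal R(\hat P_{\le q})-\mathcal R(P_{\le q})
\le\operatorname{tr}\big((\hat\Sigma-\Sigma)B\big)
=\operatorname{tr}(\Delta\hat P_{\le q})-\operatorname{tr}(\Delta P_{\le q})+\operatorname{tr}\big((\hat\Sigma-\Sigma^n)B\big).
$$

The middle term has mean zero, because $P_{\le q}$ is deterministic and $\mathbb E\Delta=0$.

For the first term, choose unit vectors $u_q,u_{q-1},\dots,u_1$ in the range of $\hat P_{\le q}$, in this order. Require $u_j$ to be orthogonal to $u_{j+1},\dots,u_q$ and to the $e_k$ with $k<j$. This is possible, since it imposes at most $q-1$ linear conditions in a space of dimension $q$. The $u_j$ form an orthonormal basis of that range, and $\Pi u_j\in\mathcal H_j$. Thus, almost surely,

$$
\operatorname{tr}(\Delta\hat P_{\le q})=\sum_{j=1}^q\langle\Delta\Pi u_j,\Pi u_j\rangle\le\sum_{j=1}^qD_j .
$$

For the last term, $B$ is a difference of orthogonal projectors, so it is self-adjoint with $\|B\|_{\mathrm{op}}\le1$. Therefore

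$$
\operatorname{tr}\big((\hat\Sigma-\Sigma^n)B\big)
=\frac1n\sum_{i=1}^n\langle B(\hat\phi_i-\phi_i),\hat\phi_i+\phi_i\rangle
\le\frac1n\sum_{i=1}^n\|\hat\phi_i-\phi_i\|\,\|\hat\phi_i+\phi_i\| .
\tag{3}
$$

By Cauchy–Schwarz and Assumption 3.1, the right side has mean at most $2R^{1/4}r_m(\Phi)$. ∎

### A.2. Proof of Lemma A.2

The sets are almost surely finite because $\sum_kp_k=t_j/\lambda_j<\infty$. By continuity, it suffices to bound $|\langle\Delta v,v\rangle|$ when $v=\sum_{k\in\Lambda_j}v_ke_k$ has finitely many nonzero coordinates and $\|v\|\le1$. Define

$$
v^I=\sum_{k\in I}\frac{v_k}{p_k}\,e_k ,
$$

and define $v^J$ in the same way. Then

$$
\mathbb E'v^I=v,\qquad
\mathbb E'|v^I|_\Sigma^2=\sum_k\frac{\lambda_kv_k^2}{p_k}=\lambda_j\|v\|^2\le\lambda_j .
$$

Independence of $I$ and $J$, together with Cauchy–Schwarz, yields

$$
|\langle\Delta v,v\rangle|
=\big|\mathbb E'\langle\Delta v^I,v^J\rangle\big|
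\le\mathbb E'\big[\omega(I\cup J)\,|v^I|_\Sigma\,|v^J|_\Sigma\big]
\le\lambda_j\big(\mathbb E'\,\omega(I\cup J)^2\big)^{1/2}.
$$

The right side does not depend on $v$. ∎

### A.3. Proof of Lemma A.3

We may assume $s\ge1$. The norm $|\cdot|_\Sigma$ makes $\operatorname{span}\{e_k:k\in S\}$ a Euclidean space of dimension $s$. Let $\mathcal N$ be a maximal $1/4$-separated subset of its unit sphere. The open balls of radius $1/8$ around the points of $\mathcal N$ are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^s$.

As $\Delta$ is self-adjoint, $\omega(S)=|\langle\Delta x,x\rangle|$ for some $x$ on this sphere. If $y\in\mathcal N$ is within $1/4$ of $x$, then

$$
|\langle\Delta x,x\rangle-\langle\Delta y,y\rangle|=|\langle\Delta(x-y),x+y\rangle|\le\omega(S)/2 .
$$

Hence $\omega(S)^{2s}\le4^s\sum_{y\in\mathcal N}\langle\Delta y,y\rangle^{2s}$, and Jensen's inequality gives

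$$
\mathbb E\,\omega(S)^2\le36\max_{y\in\mathcal N}\big(\mathbb E\langle\Delta y,y\rangle^{2s}\big)^{1/s}.
\tag{4}
$$

Fix $y\in\mathcal N$ and put $\xi_i=\langle\phi_i,y\rangle^2$, so that $n\langle\Delta y,y\rangle=\sum_i(\xi_i-\mathbb E\xi_i)$. Let $Y_i=\xi_i-\xi_i'$, where $(\xi_i')$ is an independent copy of $(\xi_i)$. Since $|Y_i|\le\max(\xi_i,\xi_i')$, subgaussianity implies, for integers $\ell\ge1$,

$$
\mathbb E|Y_i|^\ell\le2(2K^2\ell)^\ell\le\ell!\,c^\ell,\qquad c=2eK^2 .
$$

The last step uses $e^\ell\ge2\ell^\ell/\ell!$, obtained from the terms of index $\ell-1$ and $\ell$ in the exponential series.

The $Y_i$ are independent and their odd moments vanish. By Jensen's inequality and the multinomial formula, with the $a_i$ ranging over nonnegative integers,

$$
\begin{aligned}
n^{2s}\,\mathbb E\langle\Delta y,y\rangle^{2s}
\le\mathbb E\Big(\sum_{i=1}^nY_i\Big)^{2s}
&=(2s)!\sum_{a_1+\dots+a_n=s}\ \prod_{i=1}^n\frac{\mathbb EY_i^{2a_i}}{(2a_i)!}\\
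&\le(2s)!\,c^{2s}\binom{n+s-1}{s}
\le\big(2c^2s(n+s-1)\big)^s .
\end{aligned}
$$

Substituting in (4) proves the lemma, because $72c^2=288e^2K^4\le2400K^4$. ∎

## B. Proof of Proposition 3.5

**Upper bound.** The operator $\Delta$ is an average of independent centered terms, so $\mathbb E\|\Delta\|_{\mathrm{HS}}^2\le\mathbb E\|\phi\|^4/n\le R/n$. Inequality (3) holds for every self-adjoint $B$ with $\|B\|_{\mathrm{HS}}\le1$. Taking the supremum over such $B$ and then the expectation gives $\mathbb E\|\hat\Sigma-\Sigma^n\|_{\mathrm{HS}}\le2R^{1/4}r_m(\Phi)$. The triangle inequality proves (i).

**Lower bound.** We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). For $b\in\mathbb R^d$, let $\nu_b=\delta_b$ in the KME and SW cases, and let $\nu_b$ be the translate of $\rho$ by $b$ in the LOT case. Then $\Phi(\nu_b)$ is respectively $x\mapsto\langle b,x\rangle$, $(\tau,\theta)\mapsto\langle b,\theta\rangle$, or the constant map $b$. In each case it is a linear and injective function of $b$. Fix $b$ so that $f=\Phi(\nu_b)$ satisfies $\|f\|^4=R$.

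Put $\varepsilon=1/(2\sqrt n)$ and consider the two models $\mu=\nu_{\zeta\sigma b}$, where $\zeta$ is Bernoulli with parameter $(1\pm\varepsilon)/2$ and $\sigma$ is an independent uniform sign. Both lie in $\mathcal D(R)$ and have centered embeddings. Their covariances $\Sigma_\pm=\frac{1\pm\varepsilon}{2}f\otimes f$ are at Hilbert–Schmidt distance $\varepsilon R^{1/2}$.

The two laws $\pi_\pm$ of $(\zeta_1,\dots,\zeta_n)$ have affinity $A=\sum\sqrt{\pi_+\pi_-}=(1-\varepsilon^2)^{n/2}$. Given these coins, the data have the same law in both models. The total variation distance between the laws $\mathbb P_\pm$ of the data therefore satisfies, by Cauchy–Schwarz,

$$
\mathrm{TV}(\mathbb P_+,\mathbb P_-)
\le\frac12\sum\big|\sqrt{\pi_+}-\sqrt{\pi_-}\big|\big(\sqrt{\pi_+}+\sqrt{\pi_-}\big)
\le\sqrt{1-A^2}\le\varepsilon\sqrt n=\frac12 .
$$

Integrate the inequality $\|\tilde\Sigma-\Sigma_+\|_{\mathrm{HS}}+\|\tilde\Sigma-\Sigma_-\|_{\mathrm{HS}}\ge\varepsilon R^{1/2}$ against the measure $\min(\mathbb P_+,\mathbb P_-)$, whose mass is at least $1/2$. The two risks sum to at least $\varepsilon R^{1/2}/2$, so one of them is at least $\frac18R^{1/2}n^{-1/2}$. ∎
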